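# THE COST OF INEXACT NEWTON STEPS IN AN ARBITRARY NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inexact Newton methods with scaled residual control converge linearly in any prescribed norm if the forcing term θ is small in relation to the condition number κ of the scaled Jacobian in that norm. We ask how many products with this matrix and its transpose are needed to meet the control. For κ ≥ 2000, θ ≤ 1/2 and d ≥ 3, the worst case over all dimensions and all norms within a factor d of a Euclidean norm is of exact order κd² log(1/θ), for deterministic and randomized solvers alike. For fixed κ ≥ 2000 and θ, deterministic solvers need at least order √N/log N products in a suitable norm on ℝᴺ. In the 1-norm and the maximum norm their cost is of exact order log N.

## 1. INTRODUCTION

Let $F:\mathbb R^N\to\mathbb R^N$ have a zero $x^*$ at which the Jacobian is nonsingular. To compute $x^*$ one can use an inexact Newton method [1] with the scaled control studied by Morini [2]:

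*For $k=0,1,2,\dots$*

*Find a step $s_k$ such that*

$$\|P_k(F'(x_k)s_k+F(x_k))\|\le\theta_k\|P_kF(x_k)\| \tag{1}$$

*Set $x_{k+1}=x_k+s_k$.*

Here $P_k$ is an invertible scaling matrix and $\|\cdot\|$ is any norm. In [2] it is proved that local convergence is linear in that norm when $\theta_k\,\mathrm{cond}(P_kF'(x_k))$ is uniformly less than one; see [3] for an extension. The condition is the same for all norms. It therefore invites us to choose the norm and the scaling so that the condition number is small. But does a small condition number in the chosen norm also make a step (1) cheap to find?

For the Euclidean norm it does. If the condition number is at most $\kappa$, conjugate gradients on the normal equations use $O(\kappa\log(1/\theta))$ matrix-vector products. This is optimal for deterministic solvers [4], [5] and for randomized ones [6], [7]. For the 1-norm and the maximum norm, Sherman [8] gave solvers whose cost contains a factor $\log N$, and he remarked that no black-box solver with a dimension-independent rate was known. Lower bounds in non-Euclidean geometries exist for matrix games [9], [10], but they put no restriction on the inverse of the matrix. We know of no earlier lower bound showing that a well conditioned system can be harder in a general norm than in the Euclidean one.

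If the norm is within a factor $d$ of a Euclidean norm, one can pass to the latter and accept a condition number $\kappa d^2$. We show that for $\kappa\ge2000$ and $d\ge3$ no solver can improve on this by more than a constant factor in the worst case. As a consequence, at a fixed condition number, the deterministic cost of one step can grow like $\sqrt N/\log N$. We also show that deterministic solvers cannot avoid the factor $\log N$ in [8].

The Euclidean proofs hide a band matrix by rotating it away from the solver's queries [4]. Two things prevent this here. First, the inverse of a band matrix that is well conditioned in a $p$-norm decays quickly [11]. We obtain slow decay by combining variation norms, like that of James [12], with the prefix-sum circuit of Brent and Kung [13]. Second, a general norm has no rotations. We replace them by a random tree of nearly orthogonal vectors, in the spirit of tree codes [14], and build the tree into the norm.

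## 2. PRELIMINARIES

Matrix norms are subordinate to the vector norms involved, and orthogonality refers to the standard inner product. We first recall the estimate behind the convergence theory.

**Theorem 2.1** ([2], inequality (15)). *Let $F$ be continuously differentiable near $x^*$, with $F(x^*)=0$ and $F'(x^*)$ nonsingular. Assume $\|F'(x^*)^{-1}(F'(y)-F'(x))\|\le\Lambda^*\|y-x\|$ near $x^*$. Put $\nu_k=\theta_k\,\mathrm{cond}(P_kF'(x_k))$. There is a constant $\Lambda$ such that, for $x_k$ in a ball around $x^*$,*

$$\|x_{k+1}-x^*\|\le\Big[\tfrac\Lambda2(1+\nu_k)\|x_k-x^*\|+\nu_k\Big]\|x_k-x^*\|.$$

With $A=P_kF'(x_k)$ and $b=-P_kF(x_k)$, the control (1) reads

$$\|b-As\|\le\theta\|b\|. \tag{2}$$

It is unaffected by multiplying $P_k$ by a scalar, so we normalize $A$.

**Definition 2.1.** Fix a norm, $\kappa\ge1$ and $0<\theta<1$. A matrix $A$ is *admissible* if $\|A\|\le1$ and $\|A^{-1}\|\le\kappa$. A *solver* knows the norm, $\kappa$, $\theta$ and $b$, and learns about $A$ only from adaptively chosen products $Ay$ and $A^\top y$. All other (measurable, exact) computation is free. We denote by $M$ the least number of products with which a deterministic solver attains (2) for every admissible $A$ and every $b$. We define $M_r$ likewise for randomized solvers that succeed with probability at least $2/3$ on each input.

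For $b\ne0$ no vector $s$ satisfies (2) for both $A=I$ and $A=-I$. Hence $1\le M_r\le M$.

We say that the norm has *distortion at most $d$* if $\|y\|_E\le\|y\|\le d\|y\|_E$ for some inner product norm $\|\cdot\|_E$. We use the following two known results.

**Theorem 2.2** ([8], Th. 4.2, 4.3). *In the 1-norm and in the maximum norm, $M=O(\kappa^2\log N\log(2\kappa/\theta))$ for $N\ge2$.*

**Lemma 2.1** ([15], Th. II.13). *Let $\Gamma$ be an $N\times n$ standard Gaussian matrix, $n\le N$. Each of the events $\sigma_{\max}(\Gamma)>\sqrt N+\sqrt n+t$ and $\sigma_{\min}(\Gamma)<\sqrt N-\sqrt n-t$ has probability at most $\exp(-t^2/2)$.*

The next two lemmas are standard arguments.

**Lemma 2.2.** *If the distortion is at most $d$, then $M\le2\lceil\kappa d^2\rceil\lceil\log_2(1/\theta)\rceil$.*

*Proof.* Let $A^*$ be the adjoint for $\|\cdot\|_E$. Applying it costs one product with $A^\top$, and $\|A\|_E\le d$. Put $n=\lceil\kappa d^2\rceil$. With the Chebyshev polynomial $\mathcal T_{2n+1}$, define polynomials $\pi$ and $\chi$ by

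$$\pi(\sigma^2)=1-\sigma^2\chi(\sigma^2)=(-1)^n\frac{d\,\mathcal T_{2n+1}(\sigma/d)}{(2n+1)\sigma}.$$

The vector $s=A^*\chi(AA^*)b$ and its residual $\pi(AA^*)b$ cost $2n$ products. Since $|\sigma\pi(\sigma^2)|\le d/(2n+1)$ on $[0,d]$,

$$\|b-As\|\le d\,\|\pi(AA^*)A\|_E\,\|A^{-1}b\|\le\frac{\kappa d^2}{2n+1}\|b\|\le\tfrac12\|b\|.$$

Now repeat on the residual. □

**Lemma 2.3.** *For every $k\ge1$, a relative residual at most $\theta^k$ can be reached deterministically with $2k(M+1)$ products, and with probability at least $1/2$ with $2k(M_r+1)$ products.*

*Proof.* Run the solver $2k$ times on the current residual. Check each correction with one more product, and discard it if it fails (2). At least $k$ corrections are accepted, surely in the first case and with probability at least $1/2$ in the second. □

## 3. LOWER BOUNDS IN AN ARBITRARY NORM

Fix $T\ge4$. A *model* consists of a norm $|\cdot|$ on $\mathbb R^D$, an invertible matrix $G$, vectors $e,f$, and a *level* in $\{1,\dots,T\}$ for each coordinate, such that:

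- (i) $G_{ij}=0$ whenever the levels of $i$ and $j$ differ by more than one;
- (ii) $e$ is supported on level 1, and $|e|\le1$;
- (iii) $f$ is supported on level $T$, and $|f^\top z|\le|z|$ for all $z$.

We number the coordinates so that the levels do not decrease.

An *embedding rule with constant $\lambda$* chooses pairs $u_i,v_i\in\mathbb R^N$ in the order $i=1,\dots,D$. Before the $i$-th choice it is handed a set $Y_i$ of at most $T-1$ vectors, with $Y_1\subseteq Y_2\subseteq\cdots$. It must return $u_i,v_i\perp Y_i$. Whatever sets are presented, the matrices $U,V$ with these columns must satisfy $V^\top U=I$ and $\|U\|\,\|V^\top\|\le\lambda$. These operator norms are taken between $|\cdot|$ and $\|\cdot\|$.

**Lemma 3.1.** *Let a model and an embedding rule be given. For every deterministic solver using at most $T-2$ products there are $A$ and $b\neq0$ such that*

$$\|A\|\le1+\lambda(1+|G|),\qquad\|A^{-1}\|\le1+\lambda(1+|G^{-1}|), \tag{3}$$

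*and the output $s$ satisfies*

$$\|b-As\|\ge\frac{f^\top G^{-1}e}{\lambda|G^{-1}|}\,\|b\|.$$

*Proof.* We take $A=I+U(G-I)V^\top$ and $b=Ue$. Then $A^{-1}=I+U(G^{-1}-I)V^\top$, which gives (3).

First choose the pairs of level 1; they determine $b$. When the solver submits its $t$-th vector $y_t$, choose the pairs of level $t+1$ with $Y_i=\{y_1,\dots,y_t\}$. All pairs of level above $t$ will be orthogonal to $y_t$. By (i), $Ay_t$ and $A^\top y_t$ then involve only pairs of level at most $t+1$, so we can answer consistently.

When $s$ is returned, level $T$ is still free. Add $s$ to the set and choose the remaining pairs. Then $f^\top V^\top s=0$. From $V^\top A=GV^\top$ we get

$$f^\top G^{-1}e=f^\top G^{-1}V^\top(b-As)\le|G^{-1}|\,\|V^\top\|\,\|b-As\|.$$

Finally, $\|b\|\le\|U\|$. □

If the product of the two bounds in (3) is at most $\kappa$, dividing $A$ by the first makes it admissible. This rescaling has no effect on the attainable relative residuals, and we leave it implicit.

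We now define the matrix $G$. Let $T=2^p$, $h_q=2^{p-q}$ and $0<\rho\le1$. A vector $z$ consists of two scalars $c^{0,0},x^{0,0}$ and of blocks

$$c^{q,k},\ x^{q,k}\in\mathbb R^{2^q},\qquad1\le q\le p,\quad0\le k<h_q.$$

Thus $D=2pT+2$. The $i$-th entry of either block with index $(q,k)$ has level $ih_q+k$ for odd $i$, and level $ih_q$ for even $i$. The levels increase strictly within each block.

Let $J$ be the shift $(Jc)_t=c_{t-1}$, with $c_0=0$, and put $\Delta=I-J$ and $\Delta_\rho=I-\rho J$. The vector $\bar z=Gz$ is given by

$$\bar x^{p,0}=\Delta_\rho c^{p,0},\qquad\bar c^{0,0}=x^{0,0},$$

$$\bar x^{q,k+1}=x^{q,k},\qquad\bar c^{q,k}=c^{q,k+1}\qquad(q\ge1,\ 0\le k<h_q-1),$$

and by the following formulas, in which $q\ge1$, $l=h_q-1$, $x=x^{q,l}$ and $a=c^{q-1,0}$:

$$\bar x^{q-1,0}_i=x_{2i-1}+x_{2i},\qquad\bar c^{q,l}_{2i-1}=a_i-x_{2i},\qquad\bar c^{q,l}_{2i}=a_i. \tag{4}$$

Every entry in (4) has level $2ih_q$ or $2ih_q-1$, so (i) holds. Up to permutations of the blocks, $G$ is a direct sum of $\Delta_\rho$, identity maps, and the maps (4).

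The maps (4) and their inverses are $2\times2$ block triangular. Their nonzero blocks are, with $\phi_i=c_{2i}-c_{2i-1}$,

$$x\mapsto(x_{2i-1}+x_{2i})_i,\qquad c\mapsto(c_1,c_1,c_2,c_2,\dots),\qquad x\mapsto(-x_2,0,-x_4,0,\dots), \tag{5}$$

$$x\mapsto(x_1,0,x_2,0,\dots),\qquad c\mapsto(c_{2i})_i,\qquad c\mapsto(-\phi_1,\phi_1,-\phi_2,\phi_2,\dots). \tag{6}$$

In each line the first map acts between $x$-blocks, the second acts between $c$-blocks, and the third changes the type.

Let $e$ be the coordinate vector of $x^{p,0}_1$ and $f$ that of $c^{p,0}_T$. Then

$$f^\top G^{-1}e=\rho^{T-1}. \tag{7}$$

From now on in this section, $\kappa\ge2000$, $d\ge3$, and

$$\gamma=\kappa/1000,\qquad\delta=d/3,\qquad L=\gamma\delta^2,\qquad\rho=1-1/L.$$

We write $E_k$ for the projection onto the first $k$ coordinates.

**Lemma 3.2.** *After a diagonal rescaling of the coordinates, there is a norm for which the above data form a model, (7) holds, and*

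$$|G|\le4,\qquad|G^{-1}|\le2\gamma,\qquad|E_k|\le\sqrt2,\qquad\tfrac12|z|\le\|z\|_2\le\delta|z|. \tag{8}$$

*Proof.* For $c\in\mathbb R^n$, with $c_0=0$, let

$$\mathcal V(c)=\max_{0\le t_0<\dots<t_m\le n}\Big(\sum_j(c_{t_j}-c_{t_{j-1}})^2\Big)^{1/2}.$$

Then $\max\{\|c\|_\infty,\|\Delta c\|_2\}\le\mathcal V(c)\le2\|c\|_2$. On the two types of blocks we use the norms

$$|c|_C=\max\{\mathcal V(c),\ \|c\|_2/\delta\},\qquad|x|_X=\min_{x=\Delta a+y}\{\mathcal V(a)+\delta\|y\|_2\}.$$

They satisfy

$$\|c\|_2/\delta\le|c|_C\le2\|c\|_2,\qquad\|x\|_2\le|x|_X\le\delta\|x\|_2. \tag{9}$$

Let $|z|^2$ be the sum of the squared block norms. Conditions (ii) and (iii) hold. The projection $E_k$ replaces a final segment of each block by zeros. This increases $\mathcal V(c)$ by a factor at most $\sqrt2$ and does not increase $\mathcal V(\Delta^{-1}x)$. Hence $|E_k|\le\sqrt2$.

Consider the first two maps in (5) and in (6). They delete or repeat entries of $\Delta^{-1}x$ or of $c$, which does not increase $\mathcal V$, and their Euclidean norms are at most $\sqrt2$. So their norms are at most $\sqrt2$. The third map in (5) has norm at most 2 by (9). The image of $c$ under the third map in (6) is $\Delta(-\phi_1,0,-\phi_2,0,\dots)$, whose norm is at most $2\|\phi\|_2\le2\mathcal V(c)$. Thus the maps (4) and their inverses have norm at most 4. On scalars both block norms are the absolute value.

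It remains to treat $\Delta_\rho=\Delta+J/L$. First,

$$|\Delta_\rho c|_X\le\mathcal V(c)+\delta\|c\|_2/L\le2|c|_C.$$

For the inverse we consider the two parts of $x=\Delta a+y$ separately.

Put $\omega_h=(1-\rho)\rho^{h-1}$ for $h\ge1$, so that $\sum\omega_h=1$ and $\sum h\omega_h=L$. Then

$$\Delta_\rho^{-1}\Delta a=\sum_{h\ge1}\omega_h(a-J^ha).$$

We have $\mathcal V(J^ha)\le\mathcal V(a)$. Summing over each residue class modulo $h$ gives $\|a-J^ha\|_2^2\le h\mathcal V(a)^2$. Therefore

$$|\Delta_\rho^{-1}\Delta a|_C\le\max\{2,\sqrt L/\delta\}\,\mathcal V(a)\le2\gamma\,\mathcal V(a).$$

For $c=\Delta_\rho^{-1}y$ we have $\|c\|_2\le L\|y\|_2$ and $\|\Delta c\|_2=\|y-Jc/L\|_2\le2\|y\|_2$. The inequality $(\xi-\eta)^2\le2\big|\xi|\xi|-\eta|\eta|\big|$ yields

$$\mathcal V(c)^2\le2\sum_t|c_t-c_{t-1}|\,(|c_t|+|c_{t-1}|)\le4\|\Delta c\|_2\|c\|_2\le8L\|y\|_2^2.$$

Since $\gamma\ge2$, we get $|c|_C\le\max\{\sqrt{8\gamma},\gamma\}\,\delta\|y\|_2\le2\gamma\delta\|y\|_2$. This proves $|G|\le4$ and $|G^{-1}|\le2\gamma$.

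Finally, multiply all $x$-coordinates by $\delta$, and transform $G$, $e$, $f$ and the norm accordingly. Then (9) gives the last part of (8), and nothing else changes. □

Next we construct the norm on $\mathbb R^N$. We assume that $N$ is large enough for

$$\epsilon:=4\sqrt{D\log N/N}\le1/(6\delta). \tag{10}$$

To every nonempty word $w$ of length at most $D$ over $\{1,\dots,N\}$ we attach a vector $g_w\in\mathbb R^N$. For a word $\alpha$ of length $D$, let $W_\alpha$ be the $N\times D$ matrix whose $i$-th column is $g_{\alpha_1\cdots\alpha_i}$.

**Lemma 3.3.** *The vectors $g_w$ can be chosen with the following properties.*

*(a) $\sum_{j=1}^Ng_{wj}g_{wj}^\top\preceq9I$ for every word $w$ of length less than $D$, including the empty word. The singular values of every $W_\alpha$ lie in $[1-\epsilon,1+\epsilon]$.*

*(b) The norm*

$$\|y\|=\max\Big\{\|y\|_2/\delta,\ \max_\alpha|W_\alpha^\top y|\Big\} \tag{11}$$

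*satisfies $\|y\|_2/\delta\le\|y\|\le3\|y\|_2$, and so has distortion at most $d$.*

*(c) If $\|U-W_\alpha\|_2\le3\epsilon$ for some $\alpha$, then $\|U\|\le4$ and $\|U^\top\|\le2$.*

*Proof.* Take independent Gaussian vectors with covariance $I/N$, and apply Lemma 2.1 with $t^2=6D\log N$.

For a pair $\alpha,\beta$, form the matrix of the at most $2D$ distinct columns of $W_\alpha$ and $W_\beta$. Its singular values lie in $[1-\epsilon,1+\epsilon]$, except with probability $2N^{-3D}$. For a word $w$, the matrix $[g_{w1},\dots,g_{wN}]$ has Euclidean norm at most 3, except with probability $N^{-3D}$. There are $N^{2D}$ pairs and fewer than $N^D$ such words, so all these properties can hold together. This gives (a). It also gives

$$\|W_\beta^\top W_\alpha-E_k\|_2\le3\epsilon,$$

where $k$ is the length of the longest common prefix of $\alpha$ and $\beta$.

Part (b) follows from $|W_\alpha^\top y|\le2(1+\epsilon)\|y\|_2$.

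For (c), (8) and (10) give

$$|U^\top y|\le|W_\alpha^\top y|+6\epsilon\|y\|_2\le2\|y\|.$$

Moreover $\|W_\beta^\top U-E_k\|_2\le7\epsilon$, so for every $\beta$

$$|W_\beta^\top Uz|\le(\sqrt2+14\epsilon\delta)|z|\le4|z|.$$

Together with $\|Uz\|_2/\delta\le(1+4\epsilon)|z|$, this gives $\|U\|\le4$. □

The norm (11) is fixed before the solver is chosen. The next lemma shows that the tree can still evade any queries. Its selection step is the upper barrier argument of [16].

**Lemma 3.4.** *The norm (11) admits an embedding rule with $V=U$ and $\lambda=8$.*

*Proof.* We choose a word $\alpha$ letter by letter. At step $i$, let $\Pi_i$ be the orthogonal projection onto the span of $Y_i$ and $u_1,\dots,u_{i-1}$. Once $\alpha_i$ is chosen, put

$$z_i=\Pi_ig_{\alpha_1\cdots\alpha_i},$$

and let $u_i$ be $g_{\alpha_1\cdots\alpha_i}-z_i$ normalized to Euclidean length one.

The ranges of the $\Pi_i$ are nested and have dimension at most $2D$. By extending an orthonormal basis as they grow, we may regard the $z_i$ as vectors in $\mathbb R^{2D}$. Put $\eta=18/N$ and

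$$H_i=\eta(2D+i)I-\sum_{j\le i}z_jz_j^\top.$$

We maintain $H_i\succ0$ and $\operatorname{tr}H_i^{-1}\le1/\eta$, which hold for $i=0$.

Let $R=(H_{i-1}+\eta I)^{-1}$ and $\tau=\operatorname{tr}H_{i-1}^{-1}-\operatorname{tr}R$. Then $\tau\ge\eta\operatorname{tr}R^2$. By Lemma 3.3(a), the average of

$$z^\top Rz+z^\top R^2z/\tau$$

over the $N$ candidates $z$ for $z_i$ is at most $(9/N)(2/\eta)=1$. Choose a candidate for which this quantity is at most 1. Then $z^\top Rz<1$, so $H_i=R^{-1}-zz^\top\succ0$. By the Sherman–Morrison formula,

$$\operatorname{tr}H_i^{-1}=\operatorname{tr}R+\frac{z^\top R^2z}{1-z^\top Rz}\le\operatorname{tr}H_{i-1}^{-1}.$$

Thus $Z=[z_1,\dots,z_i]$ satisfies $\|Z\|_2^2\le54D/N\le\epsilon^2$ at every stage.

The columns of $W_\alpha-Z$ are therefore mutually orthogonal, with lengths in $[1-2\epsilon,1+2\epsilon]$. In particular the normalization is possible at every step. We obtain $U^\top U=I$ and $\|U-W_\alpha\|_2\le3\epsilon$, and Lemma 3.3(c) applies. □

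Random queries cannot be evaded exactly in this way. For randomized solvers we instead cover the hidden vectors with Gaussian noise and compare likelihoods, an idea used for eigenvector problems in [17].

**Lemma 3.5.** *Fix $\kappa$, $d$ and $T$. For all sufficiently large $N$, in the norm (11), no randomized solver with at most $T-2$ products attains a relative residual below $\rho^T/\kappa$ with probability at least $1/2$ on every admissible input.*

*Proof.* Suppose such solvers exist along a sequence $N\to\infty$. All limits refer to this sequence; note that $\epsilon\to0$.

Choose $\alpha$ uniformly at random and write $W=W_\alpha$. Let $\Gamma$ be an independent $N\times N$ standard Gaussian matrix, and set

$$A_0=I+W(G-I)W^\top,\qquad A=A_0+\sigma N^{-1/2}\Gamma,\qquad b=We.$$

The orthonormal polar factor $U$ of $W$ satisfies $\|U-W\|_2\le\epsilon$. By Lemma 3.3(c), (7) and (8), the matrix $\hat A=I+U(G-I)U^\top$ has

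$$\|\hat A\|\le41,\qquad\|\hat A^{-1}\|\le21\gamma,\qquad f^\top U^\top\hat A^{-1}Ue=\rho^{T-1}.$$

By Lemma 2.1, $\|A-\hat A\|\le d(3\sigma+o(1))$ with probability tending to one. We can therefore fix $\sigma>0$, independent of $N$, so that with probability tending to one

$$\|A\|\le42,\qquad\|A^{-1}\|\le22\gamma,\qquad f^\top W^\top A^{-1}b\ge\rho^T. \tag{12}$$

As $42\cdot22\gamma\le\kappa$, we may fix the solver's random choices so that it succeeds, with (12) holding, with probability at least $1/2-o(1)$.

We give the solver both $Ay_t$ and $A^\top y_t$ for each query. We may then assume that it makes $m=T-2$ orthonormal queries. At step $t$, take an orthonormal basis of $\{y_1,\dots,y_{t-1}\}^\perp$ that begins with $y_t$ and depends only on the solver's past. For a matrix $B$, let $\mu_t(B)$ list the entries in the first row and column of its compression to this basis.

The new information at step $t$ is $\xi_t=\mu_t(A)$. By rotation invariance, the unexplored compression of $\Gamma$ remains standard Gaussian. Given $\alpha$ and the past, $\xi_t$ is thus Gaussian with mean $\mu_t(A_0)$ and covariance $\sigma^2I/N$. Call the resulting law of $(\alpha,\xi_1,\dots,\xi_m)$ $\mathbb P$.

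Let $E^t$ be the projection onto the levels at most $t$. Define a second law $\mathbb Q$ by replacing the mean $\mu_t(A_0)$ with $\mu_t(A_t)$, where

$$A_t=I+WE^{t+1}(G-I)E^{t+1}W^\top.$$

Under $\mathbb Q$, the variables $b,\xi_1,\dots,\xi_{t-1}$ involve only the letters of $\alpha$ of level at most $t$. Each later letter is uniform and independent of these variables and of the preceding letters. For any Euclidean unit vector $y$ determined by $b,\xi_1,\dots,\xi_{t-1}$, Lemma 3.3(a) then gives

$$\mathbb E_{\mathbb Q}\|(I-E^t)W^\top y\|_2^2\le9D/N. \tag{13}$$

By (i), $A_0-A_t=WK_tW^\top$, where $K_tE^t=E^tK_t=0$ and $K_t$ does not depend on $N$. Hence (13) shows that

$$\zeta_t=\sqrt N\,\sigma^{-1}\|\mu_t(A_0-A_t)\|_2$$

is bounded in $\mathbb Q$-probability.

Let $\ell_t$ be the likelihood ratio of $\mathbb P$ to $\mathbb Q$ after $t$ steps, with $\ell_0=1$. For any event $\mathcal A$ determined by $\alpha,\xi_1,\dots,\xi_t$, and any $C>0$,

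$$\mathbb P(\mathcal A)\le\mathbb P(\ell_t>C)+C\,\mathbb Q(\mathcal A). \tag{14}$$

If $\ell_{t-1}$ is bounded in $\mathbb P$-probability, then so is $\zeta_t$, by (14). Under $\mathbb P$, the variable $\log(\ell_t/\ell_{t-1})$ is conditionally Gaussian with mean $\zeta_t^2/2$ and variance $\zeta_t^2$. So $\ell_t$ is bounded in $\mathbb P$-probability too. By induction this holds for $\ell_m$.

Apply (13) with $t=T-1$ to the normalized output $s$. It shows that $f^\top W^\top s/\|s\|_2\to0$ in $\mathbb Q$-probability, where the quotient is read as zero if $s=0$. By (14) the same holds in $\mathbb P$-probability.

When the solver succeeds and (12) holds, $\|s\|_2$ is bounded independently of $N$. Thus, with probability at least $1/2-o(1)$, the solver succeeds and

$$\rho^T-o(1)\le f^\top W^\top A^{-1}(b-As)\le22\gamma\,\|b-As\|.$$

Since $\|b\|\le4$ and $88\gamma<\kappa$, this contradicts success. □

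We can now state the main result.

**Theorem 3.1.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $\kappa\ge2000$, $d\ge3$, $0<\theta<1$, and put $n=\kappa d^2\log(\kappa/\theta)$. If*

$$N/\log N\ge c_2\,d^2n\log n, \tag{15}$$

*then $\mathbb R^N$ has a norm of distortion at most $d$ in which*

$$M\ge c_1\,\kappa d^2\log(1/\theta).$$

*If $N$ is sufficiently large in terms of $\kappa$, $d$ and $\theta$, the same bound holds for $M_r$.*

*Proof.* Let $T$ be the least power of 2 with $T\ge L\log(\kappa/\theta)$. Then $T\le n$ and $D=O(n\log n)$, so (15) implies (10) for a suitable $c_2$. We use the norm (11).

Apply Lemma 3.1 with Lemmas 3.2 and 3.4. The bounds (3) become $41$ and $9+16\gamma\le21\gamma$, and their product is less than $\kappa$. Hence no deterministic solver with $T-2$ products guarantees a relative residual below $\rho^T/\kappa$.

Put

$$k=\Big\lfloor\frac{3T}{L\log(1/\theta)}\Big\rfloor+1\le\frac{4T}{L\log(1/\theta)}.$$

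Since $L\ge2$, we have $\rho\ge\exp(-2/L)$. Also $1/\kappa\ge\exp(-T/L)$. Therefore

$$\theta^k<\exp(-3T/L)\le\rho^T/\kappa.$$

Lemma 2.3 now gives $2k(M+1)\ge T-1\ge T/2$. As $M\ge1$,

$$M\ge\frac{L\log(1/\theta)}{32},\qquad L=\frac{\kappa d^2}{9000}.$$

With Lemma 3.5 in place of Lemma 3.1, the same argument applies to $M_r$. □

For $\theta\le1/2$ this matches Lemma 2.2 up to an absolute constant. Some restriction on $\kappa$ is necessary. If $\kappa=1$, then $A$ is an isometry and preserves the John ellipsoid of the unit ball. Its inverse is then its adjoint for the corresponding inner product, and one product suffices in every norm. We have not tried to optimize the number 2000.

**Corollary 3.1.** *Fix $\kappa\ge2000$ and $0<\theta<1$. There is $c>0$ such that, for all large $N$, some norm on $\mathbb R^N$ has $M\ge c\sqrt N/\log N$.*

*Proof.* Condition (15) holds when $d^2$ is a small constant multiple of $\sqrt N/\log N$. □

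The theorem also determines the worst-case cost of the whole nonlinear iteration.

**Corollary 3.2.** *Let $\kappa\ge2000$, $d\ge3$ and $0<\varepsilon\le\kappa^{-2}$.*

*(a) Assume the hypotheses of Theorem 2.1, a norm of distortion at most $d$, and admissible matrices $P_kF'(x_k)$. If $x_0$ is close enough to $x^*$, process (1) with $\theta_k=\kappa^{-2}$ can reduce the error by the factor $\varepsilon$ with $O(\kappa d^2\log(1/\varepsilon))$ products.*

*(b) For large $N$ there is a norm of distortion at most $d$ in which no method does better by more than a constant factor in the worst case. This applies to all methods, deterministic or randomized with success probability $2/3$, that use only values of $F$ and products with $F'$ and $F'^\top$, each at unit cost. It holds already for affine $F$ with admissible Jacobian.*

*Proof.* In (a) we have $\nu_k\le1/\kappa$. By Theorem 2.1, each step reduces the error by the factor $2/\kappa$ if $x_0$ is close enough. By Lemma 2.2, each step costs $O(\kappa d^2\log\kappa)$ products.

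For (b), take $F(x)=Ax-b$ and $x_0=0$. Reducing the error by the factor $\varepsilon$ gives a relative residual at most $\kappa\varepsilon\le\sqrt\varepsilon$. Now apply Theorem 3.1 with $\theta=\sqrt\varepsilon$. □

## 4. THE 1-NORM AND THE MAXIMUM NORM

The norm (11) was made for the purpose. The same matrix $G$ also gives a sharp result for the two non-Euclidean norms most used in practice.

**Theorem 4.1.** *Fix $\kappa\ge2000$ and $0<\theta<1$. There are $c,C>0$ such that, in the 1-norm and in the maximum norm on $\mathbb R^N$,*

$$c\log N\le M\le C\log N\qquad\text{for all large }N.$$

*Proof.* The upper bound is Theorem 2.2. For the lower bound take $G,e,f$ as in (4)–(7), with $\rho=1$ and no rescaling.

Give the $x$-blocks the 1-norm and the $c$-blocks the norm

$$\operatorname{var}(c)=\tfrac12\sum_{t=0}^n|c_{t+1}-c_t|,\qquad c\in\mathbb R^n,\quad c_0=c_{n+1}=0.$$

Let $|z|$ be the sum of the block norms. We have

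$$\|c\|_\infty\le\operatorname{var}(c)\le\|c\|_1,\qquad\operatorname{var}(c)\le\|\Delta c\|_1\le2\operatorname{var}(c).$$

The last map in (6) has norm at most 4, and the other five maps in (5) and (6) have norm at most 1. So we have a model with $|G|\le2$, $|G^{-1}|\le5$ and $f^\top G^{-1}e=1$.

Call each $c$-block, and each single entry of an $x$-block, a *strand*. Then $|z|$ is the sum of var over at most $D$ strands of length at most $T$. Decomposition into level sets shows that the unit ball of var is the absolutely convex hull of the indicators of intervals.

We construct an embedding rule for the 1-norm when $N\ge8T^22^TD$. Give each strand its own set $\Omega_0$ of $8T^22^T$ coordinates of $\mathbb R^N$. When the $t$-th entry of the strand is to be embedded, with current set $Y$, let $v_t$ be a vertex of the polytope

$$\Big\{v:\ \operatorname{supp}v\subseteq\Omega_{t-1},\ \ \|v\|_\infty\le1,\ \ \textstyle\sum_jv(j)=0,\ \ v\perp Y\Big\}.$$

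There are at most $T$ equations on $\Omega_{t-1}$, so all but at most $T$ entries of $v_t$ on $\Omega_{t-1}$ equal $\pm1$. Put

$$\Omega_t=\{j:v_t(j)=1\},\qquad n_t=\#\Omega_t,\qquad u_t=v_t/\|v_t\|_2^2.$$

The vector $\psi=v_t-2\cdot\mathbf 1_{\Omega_t}+\mathbf 1_{\Omega_{t-1}}$ is nonnegative, and

$$\|\psi\|_1=n_{t-1}-2n_t\le2T.$$

Hence $n_t+2T\ge(n_{t-1}+2T)/2$, and $n_t\ge6T^2$ for all $t\le T$.

Every earlier vector of the strand equals 1 on the support of $v_t$, and $v_t$ has sum zero. Different strands have disjoint supports. It follows that $V^\top U=I$.

For a fixed $j$, the sequence $(v_t(j))_t$ consists of ones, then at most one other value in $[-1,1)$, then zeros. Its var is at most 2, so $\|V^\top\|\le2$.

To bound $U$, put $m_t=\mathbf 1_{\Omega_t}/n_t$. Then

$$\frac{v_t}{n_{t-1}}-(m_t-m_{t-1})=\frac{\psi-\|\psi\|_1m_t}{n_{t-1}},$$

and the right side has 1-norm at most $4T/n_{t-1}$. From $n_{t-1}-T\le\|v_t\|_2^2\le n_{t-1}$ we get $\|u_t-v_t/n_{t-1}\|_1\le2T/n_{t-1}$. Thus

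$$\|u_t-(m_t-m_{t-1})\|_1\le1/T.$$

By telescoping, the sum of the $u_t$ over any interval has 1-norm at most 3. So $\|U\|\le3$, and the rule has constant $\lambda=6$.

The bounds (3) are now 19 and 37, with product less than $\kappa$. By Lemma 3.1, $T-2$ products cannot guarantee a relative residual below $1/30$. If $\theta^k<1/30$, Lemma 2.3 gives $2k(M+1)\ge T-1$. The largest power of two $T$ allowed by $N\ge8T^22^TD$ is of order $\log N$, which proves the claim for the 1-norm.

For the maximum norm use the dual of $|\cdot|$ and the matrix $G^\top$. Exchange $e$ and $f$, and replace each level $t$ by $T+1-t$. This is again a model, with the same constants. Since var is invariant under reversal, the construction above can process each strand from its last entry to its first. By duality, exchanging $U$ and $V$ gives an embedding rule for the maximum norm with $\lambda=6$, and we conclude as before. □

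We point out that Corollary 3.1 and Theorem 4.1 concern deterministic solvers only, and that Lemma 3.5 gives no useful bound on the dimension. We do not know whether the exponent $1/2$ in Corollary 3.1 is the largest possible, nor whether randomization can reduce the cost at fixed $\kappa$ and $\theta$ to a power of $\log N$ in every norm.
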